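# Fuzzy Partitions of Depth-Bounded Gödel Bisimulations: A Subquadratic Approximation Scheme and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Gödel semantics, the greatest fuzzy auto-bisimulation of a finite fuzzy graph is represented by a tree, its fuzzy partition, which can be computed in near-linear time. The relation $Z_k$ that compares vertices only up to depth $k$ has such a tree as well, and for crisp graphs it is also computable in near-linear time. We ask what it costs to have fuzzy degrees and a depth bound together.

Fix the signature, and consider graphs with $N$ vertices and edges in total and $l$ different edge degrees. We compute the fuzzy partition of $Z_k$ in time $\tilde O(kN)$, and a fuzzy partition lying between $Z_{\lfloor(1+\varepsilon)k\rfloor}$ and $Z_k$ in time $\tilde O(N\cdot\min\{k,\ l/\varepsilon,\ \sqrt N/\varepsilon^{3/2}\})$. Both algorithms are deterministic. The worst-case exponent 2 of the first is optimal, even with crisp edges, unless exhaustive search for circuit satisfiability can be improved by an exponential factor. The exponent $3/2$ of the second is optimal among deterministic algorithms, unless unsatisfiability of Boolean formulas can be certified exponentially faster than by exhaustive search.

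## 1. Introduction

Fuzzy bisimulations measure how similarly two states of a fuzzy automaton, a fuzzy Kripke model or a weighted network behave. The greatest one takes arbitrarily remote differences into account. When only the next $k$ transitions matter, one uses instead the $k$-th member $Z_k$ of a decreasing sequence that converges to it.

Under the Gödel semantics, each $Z_k$ is a hierarchical clustering of the vertices. This work concerns the time needed to compute that clustering.

### 1.1. Related Work

Nguyen [10] introduced fuzzy partitions as trees. He computed the tree of the greatest fuzzy auto-bisimulation in time $O((m\log l+n)\log n)$, where $n$, $m$ and $l$ count the vertices, the non-zero edges and the different edge degrees. His algorithm visits the degrees in increasing order and stabilizes each cut by the smaller-half rule of Hopcroft [6] and Paige and Tarjan [12]. For a crisp graph, applying that rule round by round, as Cardon and Crochemore [3] do, gives $Z_k$ in near-linear time for every $k$.

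Nguyen, Micić and Stanimirović [11] defined depth-bounded fuzzy bisimulations for fuzzy automata over residuated lattices and proved their Hennessy–Milner property. They compute the $k$-th component in time $O(k(m+n)n)$. We know of no better published bound for the Gödel case. Qiao, Feng and Zhu [13] study a related notion for nondeterministic fuzzy transition systems.

Several of our tools come from the study of shortest paths. Górkiewicz and Karczmarz [5] and McCauley et al. [8] approximate distances in near-linear time under a known sequence of edge insertions, by bisecting that sequence. Section 4.2 adapts this idea from distances to partitions. Kyng, Meierhans and Probst Gutenberg [7] reach the exponent $3/2$ for online insertions. In our problem, edges disappear as the degree grows, while the distinctions they made persist. This resembles interval temporal graphs, for which Aubian et al. [1] prove conditional hardness of exact shortest paths.

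Our reductions use three known devices: Boolean gates simulated by bisimilarity, in the style of [2]; a path that shortens from one query to the next, as in [14]; and the Merlin–Arthur protocol of Williams [16].

### 1.2. Motivation and Our Contributions

Partition refinement handles all degrees for about the price of one, and likewise all depths. It is natural to ask whether the two savings can be combined. The sweep of [10] does not answer this, because it exhausts all depths at one degree before moving to the next.

Let $N=m+n$. For $\rho\ge1$, call a fuzzy equivalence relation $Y$ a *$\rho$-approximation of $Z_k$* if
$$Z_{\lfloor\rho k\rfloor}\le Y\le Z_k .$$
Thus $Y$ makes every distinction visible at depth $k$, and each distinction it makes is justified at depth $\rho k$. The degrees are not rounded. For a fixed signature we obtain the following bounds.

| Problem | Deterministic time | Conditional lower bound |
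|---|---|---|
| $Z_k$ exactly | $\tilde O(kN)$ | $N^{1+\alpha-o(1)}$ for $k\le N^\alpha$, $0<\alpha\le1$, even with crisp edges, under (H1) |
| $(1+\varepsilon)$-approximation | $\tilde O(N\min\{k,\,l/\varepsilon,\,\sqrt N/\varepsilon^{3/2}\})$ | $N^{1+\alpha-o(1)}$ for $k,l\le N^\alpha$, $0<\alpha\le\frac12$, for deterministic algorithms, under (H2) |

The hypotheses concern inputs with $\nu$ variables and size $s\ge\nu$. They assert that, for every constant $\gamma>0$:

- **(H1)** no randomized algorithm decides satisfiability of Boolean circuits in time $2^{(1-\gamma)\nu}s^{O(1)}$;
- **(H2)** no nondeterministic algorithm recognizes the unsatisfiable Boolean formulas in that time.

The recent refutations of the Exponential Time Hypothesis concern CNFs of fixed width, and the analogue of (H1) for CNFs of unrestricted width is reported as open in [9]. Hypothesis (H2) is the version for arbitrary formulas of the nondeterministic hypothesis of [4]. We know of no refutation of (H1) or (H2).

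Under these hypotheses, the deterministic time exponent is therefore 1 for unbounded depth, $3/2$ for approximate depth, and 2 for exact depth.

### 1.3. The Structure of This Work

Section 2 fixes the notation. Section 3 introduces two measures of progress. Section 4 presents the approximation algorithms and proves them correct, and Section 5 implements them. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Depth-Bounded Fuzzy Bisimulations

A *fuzzy graph* is a tuple $G=\langle V,E,L,\Sigma_V,\Sigma_E\rangle$ with $E:V\times\Sigma_E\times V\to[0,1]$ and $L:V\to(\Sigma_V\to[0,1])$. We assume that $V$ is finite and that $\Sigma_V$ and $\Sigma_E$ have constant size. The graph is given by its vertex labels and its $m$ non-zero edges. We put $n=|V|$ and $N=m+n$, and let $l$ be the number of values of $E$. Degrees are compared in unit time, and $\tilde O$ hides powers of $\log N$.

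Let $a\otimes b=\min\{a,b\}$. Let $a\Leftrightarrow b$ be 1 if $a=b$, and $\min\{a,b\}$ otherwise. For a fuzzy relation $Z$ on $V$, let $\Psi(Z)$ be the greatest $Z'\le Z$ such that, for all values of the free variables,
$$Z'(x,x')\otimes E(x,r,y)\le\max_{y'}\big(E(x',r,y')\otimes Z(y,y')\big),$$
$$Z'(x,x')\otimes E(x',r,y')\le\max_{y}\big(E(x,r,y)\otimes Z(y,y')\big).$$
Define
$$Z_0(x,x')=\min_{p\in\Sigma_V}\big(L(x)(p)\Leftrightarrow L(x')(p)\big),\qquad Z_{t+1}=\Psi(Z_t).$$
This is the greatest depth-bounded fuzzy auto-bisimulation of [11], restated for graphs.

### 2.2. Cuts and Chains

We identify a crisp partition of $V$ with its equivalence relation. So $R\subseteq R'$ means that $R$ refines $R'$, and $R\vee R'$ is the least equivalence relation containing both.

Let $0=d_0<\dots<d_K=1$ be the degrees used in $G$, together with 0 and 1. Note that $K=O(N)$. The numbers $0,\dots,K-1$ are called *levels*. Let $E_c$ be the set of edges of degree greater than $d_c$. The edges of $E_c\setminus E_{c+1}$ *expire at level $c$*.

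A *chain* is a sequence of partitions $X=(X_0\supseteq\dots\supseteq X_{K-1})$. We identify a fuzzy equivalence relation $Z$ whose values are among the $d_i$ with the chain of its cuts $\{(x,x'):Z(x,x')>d_c\}$. Its fuzzy partition in the sense of [10] is the inclusion tree formed by $V$ and the classes of these cuts, each labeled with the least value of $Z$ on it.

For a partition $R$, let $\sigma_c(R)$ be the partition of the vertices $x$ according to the set $\{(r,[y]_R):(x,r,y)\in E_c\}$. Put $F_c(R)=R\cap\sigma_c(R)$. Both operators are monotone in $R$.

**Lemma 2.1.** *If $X$ is a chain, then so is $\Psi(X)$, and $\Psi(X)_c=\bigcap_{i\le c}F_i(X_i)$.*

*Proof.* The value $\Psi(X)(x,x')$ is the largest $z\le X(x,x')$ satisfying constraints of the form $z\otimes d_i\le d_j$. It is therefore one of the $d_i$. The number $z=d_{c+1}$ satisfies the constraints iff, for every $i\le c$, each edge of $E_i$ leaving one of $x,x'$ is matched by an equally labeled edge of $E_i$ that leaves the other and has an $X_i$-equivalent target. This says that $(x,x')\in\sigma_i(X_i)$ for all $i\le c$. Finally, $d_{c+1}\le X(x,x')$ says that $(x,x')\in X_i$ for all $i\le c$. ∎

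Let $P_{c,t}$ be the cut of $Z_t$ at level $c$, and put $P_{c,t}=P_{c,0}$ for $t<0$. Then
$$P_{c,t+1}=\bigcap_{i\le c}F_i(P_{i,t})\qquad(t\ge0).\tag{1}$$

**Example 2.2.** Let the only edges be $x\to y$ and $x'\to y'$, both of degree $0.5$. Let the single vertex label have degree $0.3$ at $y$ and 1 elsewhere. Then $Z_1(x,x')=0.3$, so the $0.5$-cut of $Z_1$ separates $x$ from $x'$. Yet these vertices have equal labels and no edge of degree above $0.5$. A cut therefore depends on edges that have already expired. ∎

**Lemma 2.3.** *$Z_t=Z_{n-1}$ for all $t\ge n-1$.*

*Proof.* Let $n_c$ be the eventual number of classes of $P_{c,t}$, where $P_{-1,t}=V\times V$. We show by induction on $c$ that $P_{c,t}$ is constant for $t\ge n_c-1$. For $t\ge n_{c-1}-1$ we have $P_{c,t}\subseteq P_{c-1,t}=P_{c-1,t+1}$. Hence $P_{c,t}$ has at least $n_{c-1}$ classes, and (1) gives $P_{c,t+1}=F_c(P_{c,t})$. Each further step adds a class until the sequence becomes constant. ∎

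We may thus assume that $k\le n$. We also assume that $0<\varepsilon\le1$.

## 3. Two Measures on Partitions

The first measure is the usual potential behind the smaller-half rule. The *weight* $\omega(v)$ of a vertex is one plus the number of edges entering it. The weight of a set is the sum over its members, so $\omega(V)=N$. Put
$$\Phi(R)=\sum_{v\in V}\omega(v)\left\lfloor\log_2\frac N{\omega([v]_R)}\right\rfloor,\qquad \Phi_c(R)=\Phi(R)+c+|E_0\setminus E_c|.$$
The value $\Phi_c(R)$ does not decrease when $c$ grows or $R$ is refined. Splitting a class increases it by at least the total weight of the parts other than a heaviest one. Fix an integer $M=O(N\log N)$ that exceeds all its values.

The second measure tells us when expired edges can be ignored. An edge $(x,r,y)$ expiring at level $i$ is *covered under $R$* if there is an edge $(x,r,z)\in E_{i+1}$ with $y\,R\,z$. Let $\chi_i(R)$ be the sum of two numbers:

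- the number of edges expiring at $i$ that are not covered under $R$;
- the number of classes of $R$ containing the target of an edge expiring at $i$.

Neither number decreases under refinement, and $0\le\chi_i(R)\le2|E_i\setminus E_{i+1}|$. These upper bounds add up to $2m$.

**Lemma 3.1.** *If $R\subseteq R'$ and $\chi_i(R)=\chi_i(R')$, then $\sigma_i(R')\cap\sigma_{i+1}(R)\subseteq\sigma_i(R)$.*

*Proof.* By the assumption, $R$ and $R'$ cover the same edges expiring at $i$, and they agree on the targets of those expiring edges. Let $(x,x')$ belong to the left side and let $e=(x,r,y)\in E_i$. By symmetry, it suffices to find $(x',r,y')\in E_i$ with $y\,R\,y'$.

If $e\in E_{i+1}$ or $e$ is covered under $R$, such an edge exists because $(x,x')\in\sigma_{i+1}(R)$.

Otherwise $e$ expires at $i$ and is not covered under $R'$. Choose $e'=(x',r,y')\in E_i$ with $y\,R'\,y'$. If $e'$ belonged to $E_{i+1}$, there would be an edge $(x,r,z)\in E_{i+1}$ with $z\,R\,y'$, and it would cover $e$ under $R'$. So $e'$ also expires at $i$, and hence $y\,R\,y'$. ∎

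## 4. The Skeleton of the Algorithm

The algorithm works in rounds. It has positive integer parameters $H\le M$, $S$ and $\Delta$. We write
$$w=S\Delta,\qquad h=\lceil\log_2K\rceil,\qquad \operatorname{rk}_c(R)=\lfloor\Phi_c(R)/H\rfloor,$$
and call the last number the *rank*. A round tries to advance the depth by $w$. It may give up at any level whose rank increases. There are few ranks, and we shall see that little depth is lost in this way.

### 4.1. Bands

A round receives a chain $W$ and first computes $X=\Psi(W)$. A partition $R\subseteq W_i$ is *quiet at $i$* if $\chi_i(R)=\chi_i(W_i)$.

The levels $c$ with $\operatorname{rk}_c(X_c)=j$ form an interval, called the *band $j$*. Fix a non-empty band $j=[a_0,b_0]$. For its levels, define
$$C_{c,0}=X_c,\qquad C_{c,t+1}=\bigcap_{a_0\le i\le c}F_i(C_{i,t}).$$
These partitions become finer as $c$ or $t$ grows. By Lemma 2.1, $C_{c,t}\supseteq\Psi^t(X)_c$. We call $(C_{c,t})_{0\le t\le w}$ the *column* of $c$. Only a few columns will be computed.

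**Lemma 4.1.** *Let $a<c$ lie in the band. If $C_{i,t}$ is quiet at $i$ for all $a<i<c$, then*
$$C_{c,t+1}=C_{a,t+1}\cap F_c(C_{c,t}).$$

*Proof.* Denote the right side by $R$. It contains the left side, and $R\subseteq C_{i,t}$ for $a<i\le c$. It remains to show that $R\subseteq\sigma_i(C_{i,t})$ for these $i$. We use downward induction, the case $i=c$ being clear. For $i<c$ we have
$$R\subseteq\sigma_{i+1}(C_{i+1,t})\subseteq\sigma_{i+1}(C_{i,t})\quad\text{and}\quad R\subseteq X_c\subseteq\sigma_i(W_i).$$
Apply Lemma 3.1 to $C_{i,t}\subseteq W_i$. ∎

### 4.2. Testing an Interval of Levels

The following procedure takes levels $a<b$ of the band and the column of $a$. It computes as if all intermediate levels were quiet, and checks this afterwards.

**Procedure $\mathsf{Test}(a,b)$.**

1. Compute $D_0=X_b$ and $D_{t+1}=C_{a,t+1}\cap F_b(D_t)$ for $t<w$. At the first $t$ with $\operatorname{rk}_b(D_t)>j$, stop and report an *overflow*.
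2. Put $Q_{a,s}=C_{a,s\Delta}$ and $Q_{b,s}=D_{s\Delta}$ for $0\le s\le S$. Call $\mathsf{Fill}(a,b)$.
3. Report *success* if $Q_{c,S}$ is quiet at $c$ for all $a<c<b$. Otherwise report *noise*.

**Procedure $\mathsf{Fill}(\alpha,\beta)$.**

1. If $\beta=\alpha+1$, return. Otherwise put $c=\lfloor(\alpha+\beta)/2\rfloor$ and $Q_{c,0}=X_c$.
2. For $s=1,\dots,S$:
   - let $A=Q_{\alpha,s}$ and $B=Q_{\beta,s}$, and choose a partition $B^\circ\subseteq B$;
   - compute $R_0=A\cap Q_{c,s-1}$ and $R_{i+1}=B^\circ\vee F_c(R_i)$ for $0\le i<\Delta$;
   - put $Q_{c,s}=B\vee R_\Delta$.
3. Call $\mathsf{Fill}(\alpha,c)$ and $\mathsf{Fill}(c,\beta)$.

The choice of $B^\circ$ affects only the running time and is made in Section 5.

The partitions $Q_{c,s}$ become finer as $c$ or $s$ grows. This holds for the endpoints, because $D_{t+1}\subseteq D_t\subseteq C_{a,t}$. For a midpoint, induction gives $B\subseteq A$ and $B\subseteq Q_{\beta,s-1}\subseteq Q_{c,s-1}$. Hence $B\subseteq R_0$, and so
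$$B^\circ\subseteq R_{i+1}\subseteq R_i,\qquad B\subseteq Q_{c,s}\subseteq A\cap Q_{c,s-1}.\tag{2}$$

**Lemma 4.2.**

1. *Whatever the outcome of the test, the computed partitions satisfy $D_t\supseteq C_{b,t}$ and $Q_{c,S}\supseteq C_{c,w+h\Delta}$.*
2. *If the test succeeds, then $(D_t)_{t\le w}$ is the column of $b$, and $Q_{c,S}\subseteq C_{c,w}$ for $a\le c\le b$.*

*Proof.* Consider the first assertion. The inclusion for $D_t$ follows by induction on $t$. Give $a$ and $b$ recursion depth 0, their midpoint depth 1, and so on. No depth exceeds $h$. We show that $Q_{c,s}\supseteq C_{c,(s+g)\Delta}$ when $c$ has depth $g$, by induction on $g$ and then on $s$.

The cases $g=0$ and $s=0$ are clear. Otherwise, both $A$ and $Q_{c,s-1}$ contain $C_{c,(s+g-1)\Delta}$, and hence so does $R_0$. Moreover, $R_i\supseteq C_{c,t}$ implies $R_{i+1}\supseteq F_c(C_{c,t})\supseteq C_{c,t+1}$. The claim follows after $\Delta$ steps.

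Consider the second assertion. Let $t^*$ be the least $t\le w$ for which some $C_{i,t}$ with $a<i<b$ is not quiet at $i$. Let $t^*=w$ if there is no such $t$. By Lemma 4.1,
$$C_{c,t+1}=C_{a,t+1}\cap F_c(C_{c,t})\qquad(a<c\le b,\ t<t^*).\tag{3}$$
In particular, $D_t=C_{b,t}$ for $t\le t^*$. Write $\bar C_{c,t}=C_{c,\min\{t,t^*\}}$. We claim that
$$Q_{c,s}\subseteq\bar C_{c,s\Delta}.\tag{4}$$
This holds for the endpoints and for $s=0$. We proceed by the same double induction as before, which gives $B\subseteq\bar C_{\beta,s\Delta}\subseteq\bar C_{c,s\Delta}$.

It therefore suffices to prove $R_i\subseteq\bar C_{c,t}$ for $0\le i\le\Delta$ and $t=(s-1)\Delta+i$. For $i=0$, use $R_0\subseteq Q_{c,s-1}$. Suppose it holds for some $i<\Delta$. If $t\ge t^*$, the next case follows from (2). If $t<t^*$, then $R_i\subseteq A\subseteq C_{a,s\Delta}\subseteq C_{a,t+1}$, so (3) gives $F_c(R_i)\subseteq C_{c,t+1}$. Also $B^\circ\subseteq B\subseteq C_{c,t+1}$. Hence $R_{i+1}\subseteq C_{c,t+1}$, which proves (4).

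By (4), $Q_{i,S}\subseteq C_{i,t^*}\subseteq W_i$ for $a<i<b$. If the test succeeds, every such $C_{i,t^*}$ is therefore quiet at $i$. Thus $t^*=w$, and the assertion follows. ∎

### 4.3. One Round

A round *records* some partitions at some levels. Its output is the chain $Y$ in which $Y_c$ is the intersection of $X_c$ with everything recorded at levels up to $c$.

**Procedure $\mathsf{Round}(W)$.** Compute $X=\Psi(W)$ and take the non-empty bands $j=[a_0,b_0]$ in increasing order. Skip a band if a partition of rank greater than $j$ has already been recorded. Otherwise:

1. Put $a=a_0$ and compute its column by iterating $F_a$. If the rank exceeds $j$, record the first such partition at $a$ and leave the band; this also counts as an overflow. Otherwise record $C_{a,w}$ at $a$.
2. Regard $\mathsf{Test}(a,a)$ as successful and $\mathsf{Test}(a,b_0+1)$ as unsuccessful. By bisection, find $b\in[a,b_0]$ such that $\mathsf{Test}(a,b)$ succeeds and $\mathsf{Test}(a,b+1)$ does not.
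3. For $a<c\le b$, record at $c$ the partition $Q_{c,S}$ of $\mathsf{Test}(a,b)$. If $b=b_0$, leave the band.
4. If $\mathsf{Test}(a,b+1)$ overflows, record its overflowing partition at $b+1$ and leave the band.
5. Otherwise that test reports noise, so $b>a$. Record its partitions $Q_{c,S}$ for $a<c\le b$ as well. Put $a=b$ and go to step 2.

The bisection keeps a successful left end and an unsuccessful right end, so it does not require success to be monotone in $b$. In step 5, Lemma 4.2 provides the column of the new $a$.

**Lemma 4.3.** *The output $Y$ of a round has the following properties.*

1. $\Psi^{1+w+h\Delta}(W)\subseteq Y\subseteq X$.
2. *For each level $c$, either $\operatorname{rk}_c(Y_c)>\operatorname{rk}_c(X_c)$ or $Y_c\subseteq C_{c,w}$.*
3. *Step 5 is executed at most $\sum_i(\chi_i(Y_i)-\chi_i(W_i))$ times.*

*Proof.* By Lemma 4.2, a partition recorded at level $i$ contains $C_{i,w+h\Delta}$. It thus contains $\Psi^{w+h\Delta}(X)_c$ for all $c\ge i$, which gives the first assertion.

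A level handled without overflow in step 1, or in step 3, has $Y_c\subseteq C_{c,w}$. Every other level lies at or after a recorded partition whose rank exceeds the index of that level's band. This gives the second assertion.

Each execution of step 5 records a partition that is not quiet at some level in $(a,b]$. These intervals are disjoint, which gives the third assertion. ∎

The next lemma shows that giving up costs at most $w$ units of depth per rank.

**Lemma 4.4.** *Let $W^0=Z_0$ and $W^{q+1}=\mathsf{Round}(W^q)$. For every level $c$,*
$$P_{c,\;q(1+w+h\Delta)}\subseteq W^q_c\subseteq P_{c,\;w(q-\operatorname{rk}_c(W^q_c))}.$$

*Proof.* The left inclusion follows from Lemma 4.3(1). We prove the right one by induction on $q$. It is trivial for $q=0$.

Assume it for $W=W^q$. Since refinement does not lower ranks, $X_i\subseteq P_{i,\,w(q-\operatorname{rk}_i(X_i))}$ for all $i$. Let $c$ lie in the band $j=[a_0,b_0]$, and put $\theta=w(q-j)$ and $Y=W^{q+1}$. If $\operatorname{rk}_c(Y_c)>j$, then $Y_c\subseteq X_c\subseteq P_{c,\theta}$ is already sufficient.

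Otherwise $Y_c\subseteq C_{c,w}$, and we need $C_{c,w}\subseteq P_{c,\theta+w}$. If $\theta<0$, then $\theta+w\le0$ and this is trivial. Let $\theta\ge0$. We prove $C_{i,t}\subseteq P_{i,\theta+t}$ for all $i$ in the band, by induction on $t\le w$. The case $t=0$ was noted above. For $t<w$, the induction hypothesis gives
$$C_{i,t+1}\subseteq\bigcap_{a_0\le i'\le i}F_{i'}(P_{i',\theta+t}).$$
If $a_0>0$, then the level $a_0-1$ lies in a band of index at most $j-1$. Therefore
$$C_{i,t+1}\subseteq X_{a_0-1}\subseteq P_{a_0-1,\theta+w}\subseteq P_{a_0-1,\theta+t+1}.$$
By (1), these inclusions together give $C_{i,t+1}\subseteq P_{i,\theta+t+1}$. ∎

### 4.4. Choosing the Parameters

**Algorithm A.** Assume $\varepsilon\ge1/M$, and put
$$u=\lceil3/\varepsilon\rceil,\quad H=\lceil\sqrt{M/\varepsilon}\,\rceil,\quad p=\lceil M/H\rceil,\quad S=u(h+1),\quad\Delta=\lfloor k/(upS)\rfloor.$$
If $\Delta=0$, return $\Psi^k(Z_0)$. Otherwise return $W^q$ for $q=\lceil k/w\rceil+p-1$.

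**Algorithm B** (for few edge degrees). Put $\Delta=\lfloor\varepsilon k/(h+2)\rfloor$. If $\Delta=0$, return $\Psi^k(Z_0)$. Otherwise put $S=\lceil k/\Delta\rceil$, $H=M$, $W=Z_0$ and $X=Z_1$, so that there is a single band. Mark the levels 0 and $K-1$ and each level at which an edge expires. Compute the column of 0, and run $\mathsf{Test}$ on consecutive marked levels from left to right. Return the chain $(Q_{c,S})_c$, where $Q_{0,S}=C_{0,w}$.

**Theorem 4.5.** *Both algorithms return a $(1+\varepsilon)$-approximation of $Z_k$.*

*Proof.* We may assume $\Delta\ge1$. In Algorithm A, ranks are at most $p-1$, so Lemma 4.4 gives $W^q\subseteq Z_k$. Furthermore, $qw\le k+pw\le(1+1/u)k$ and $1+w+h\Delta\le(1+1/u)w$. Hence
$$q(1+w+h\Delta)\le(1+1/u)^2k\le(1+\varepsilon)k,$$
and Lemma 4.4 gives the other inclusion.

In Algorithm B, every rank is 0 and $\chi_i$ vanishes at unmarked levels. So all tests succeed. Here $C_{c,t}=P_{c,t+1}$, and Lemma 4.2 places the output between $Z_{1+w+h\Delta}$ and $Z_{1+w}$. Finally, $k\le w$ and $1+w+h\Delta\le k+(h+2)\Delta\le(1+\varepsilon)k$. ∎

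## 5. Implementation Details and Complexity Analysis

A test must run in time $\tilde O(SH)$, which may be much smaller than $n$. We therefore store only differences between partitions.

### 5.1. Data Structures

**Scripts.** To *refine a partition by a set* is to separate, in every class, the members of the set from the non-members. A *script from $R$ to $R'$* is a list of non-empty sets such that refining $R$ by all of them gives $R'$. Applied to any $R''\subseteq R$, the same script gives $R''\cap R'$.

The weight of a script is the total weight of its sets. The script is *light* if its weight is at most $\Phi(R')-\Phi(R)$. We store chains and columns as light scripts between consecutive members, omitting the empty ones. A chain starts from $V\times V$ and has total weight below $M$. Replaying its splits builds its fuzzy partition in time $\tilde O(N)$.

**Workspaces.** A workspace is in a state $(c,R)$. It stores:

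- a name in $\{1,\dots,n\}$, the member list and the weight of each class of $R$, together with $\Phi_c(R)$;
- the non-zero numbers of edges of $E_c$ with a given origin, label and target class;
- the *key* of each vertex, consisting of the name of its class and its set of pairs (label, target name) with a non-zero counter;
- the member list and the weight of each *group*, that is, each class of vertices with the same key;
- the groups of each class, ordered by weight, and the list of classes with more than one group.

The groups are exactly the classes of $F_c(R)$. Keys are stored as binary tries of height $O(\log N)$, with equal subtries shared through a balanced search tree (cf. [15]). Equal keys then have equal identifiers, and changing one element of a key takes time $\tilde O(1)$. All changes are logged, so an operation can be undone at its original cost.

**Lemma 5.1.** *A workspace can be initialized in time $\tilde O(N)$. It supports:*

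1. *passing from level $c$ to $c+1$ in time $\tilde O(1+|E_c\setminus E_{c+1}|)$;*
2. *refining by a set $U$ in time $\tilde O(\omega(U))$;*
3. *replacing $R$ by $F_c(R)$ in time $\tilde O(1+z)$, where $z\le\Phi(F_c(R))-\Phi(R)$ is the total weight of the groups other than a heaviest one in each class.*

*The last two operations also produce a light script for the change.*

*Proof.* Deleting an edge changes at most one key. Renaming a vertex $v$ causes $O(\omega(v))$ changes of keys. To refine by $U$, rename and output the lighter part of each class that $U$ splits. If that part lies outside $U$, the class weighs at most twice its intersection with $U$, so we can afford to scan it. For the third operation, first copy the indicated groups and then refine by them. ∎

In particular, running a script in a workspace converts it into a light one.

### 5.2. The Exact Algorithm

**Proposition 5.2.** *The chain $Z_0$, and the chain $\Psi(W)$ for a given chain $W$, can be computed in time $\tilde O(N)$.*

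*Proof.* The cut $P_{c,0}$ is obtained from the previous one by refining by the sets $\{x:L(x)(p)=d_c\}$, $p\in\Sigma_V$. Over all levels, these sets have total weight $O(N)$.

To compute $X=\Psi(W)$, move a workspace through the states $(c,W_c)$. This causes $O(M)$ changes of keys. Read $X_0$ from the groups at level 0. For $c>0$ we have $X_c=X_{c-1}\cap F_c(W_c)$, and the members of a class of $X_{c-1}$ had equal keys in the previous state. So it suffices to split off the vertices whose keys now differ from their previous ones, grouped by class and new key.

We keep $X$ in plain lists with class weights. These splits then cost $\tilde O(1)$ per such vertex. Writing out the lighter part of each split costs $O(M)$ in total. ∎

### 5.3. The Cost of a Test

We keep $S+1$ workspaces, indexed by $0\le s\le S$. Between the tests of a band, all of them are in the state $(a_0,X_{a_0})$.

**Lemma 5.3.** *The outcome of $\mathsf{Test}(a,b)$ can be determined in time $\tilde O(SH)$. If there is no overflow, this includes computing scripts for $(D_t)_t$ and for $(Q_{c,S})_c$. An overflowing partition of rank $j'$ can be produced in additional time $\tilde O((j'-j)H)$.*

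*Proof.* Until an overflow occurs, all potentials lie in $[jH,(j+1)H)$.

*Step 1.* Move a workspace to $(b,X_b)$ in time $\tilde O(H)$. Then alternate between applying $F_b$ and applying the next script of the column of $a$. Whenever every class has a single group, jump to the next non-empty script. The scripts of $a$ have total weight below $H$, and the applications of $F_b$ are paid for by the growth of $\Phi$.

Before applying $F_b$, add up the weight $z$ of Lemma 5.1, stopping if the sum reaches $H$. In that case an overflow is certain. So step 1 takes time $\tilde O(H)$. Completing an overflowing step, if this is requested, takes time $\tilde O((j'-j)H)$. The same bounds hold for the column of $a_0$.

*The invariant of $\mathsf{Fill}$.* On entry to $\mathsf{Fill}(\alpha,\beta)$, workspace $s$ is in the state $(\alpha,Q_{\alpha,s})$, and we have a light script from $Q_{\alpha,s}$ to $Q_{\beta,s}$. For the first call this takes time $\tilde O(H)$ for each $s$. Indeed, the scripts from $X_a$ through $X_b$ to $D_{s\Delta}$ also lead from $Q_{a,s}$ to $Q_{b,s}$, and we make them light. Put
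$$z_s=\Phi_\beta(Q_{\beta,s})-\Phi_\alpha(Q_{\alpha,s})\ge1.$$
We show that iteration $s$ takes time $\tilde O(z_{s-1}+z_s)$.

*Computing $R_\Delta$.* Let $U$ be the union of the sets in the light script from $A$ to $B$. Then $\omega(U)\le z_s$. Let $B^\circ$ be obtained from $A$ by making each vertex of $U$ a singleton. Then $B^\circ\subseteq B$.

Advance workspace $s$ to level $c$, and apply the light script from $Q_{\alpha,s-1}$ to $Q_{c,s-1}$. This gives $R_0$. Mark the vertices of $U$, and call a group *inner* if it is contained in $U$. By counting marked members, we maintain the inner groups of each class. We also maintain the list of classes that have several groups, at least one of them inner.

Since $B^\circ\subseteq R_i\subseteq A$, the join $B^\circ\vee F_c(R_i)$ merges the non-inner groups within each class of $R_i$, and merges nothing else. To obtain $R_{i+1}$, treat each listed class as follows:

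- if it is not contained in $U$, split off all its inner groups;
- otherwise, split off all its groups except a heaviest one.

Stop early if the list is empty. Only vertices of $U$ are split off. After the first time, the class of such a vertex lies within $U$, and each later time its weight is at least halved. All iterations together therefore cost $\tilde O(1+\omega(U))$.

*Computing $Q_{c,s}$.* Extend $U$ by one unmarked vertex from each class of $A$ that meets $U$ and is not contained in it. Both $B$ and $R_\Delta$ lie between $B^\circ$ and $A$. Their join is therefore determined by their restrictions to these at most $2|U|$ vertices, and a connected-components computation finds it.

The classes of $Q_{c,s}$ contained in $U$ form a script from $A$ to $Q_{c,s}$. The old script from $A$ to $B$ also leads from $Q_{c,s}$ to $B$. Make both light. They provide the scripts and the workspace moves for the two recursive calls, and the moves are undone on return. The value $\chi_c(Q_{c,S})$ is obtained by inspecting the edges expiring at $c$ in the state $(c+1,Q_{c,S})$, in time $\tilde O(z_S)$. The values $\chi_c(W_c)$ are precomputed once per round.

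*Summation.* At each recursion depth and for each $s$, the numbers $z_s$ telescope to less than $H$. There are $O(\log N)$ depths. ∎

**Theorem 5.4.** *For a fixed signature and $k\ge1$, the fuzzy partition of $Z_k$ can be computed deterministically in time $\tilde O(kN)$. The fuzzy partition of a $(1+\varepsilon)$-approximation of $Z_k$ can be computed deterministically in time*
$$\tilde O\big(N\cdot\min\{k,\ l/\varepsilon,\ \sqrt N/\varepsilon^{3/2}\}\big).$$

*Proof.* Proposition 5.2 gives the bound $\tilde O(kN)$.

Algorithm B runs at most $l+1$ tests, with $H=M$ and $S=\tilde O(1/\varepsilon)$. If $\Delta=0$, then $k=\tilde O(1/\varepsilon)$. In both cases it takes time $\tilde O(lN/\varepsilon)$.

For the last bound we may assume $\varepsilon\ge1/M$, since otherwise the exact algorithm is fast enough. Consider a round of Algorithm A in which step 5 is executed $e$ times.

- Computing $X$ and moving the workspaces along it cost $\tilde O(SM)$.
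- There are at most $p$ bands, and hence $O((p+e)\log N)$ tests. They cost $\tilde O(SM+SHe)$.
- An overflowing partition is produced only when it is recorded. If it has rank $j'$, the next processed band has index at least $j'$. These costs therefore telescope to $\tilde O(M)$.
- Each recorded partition comes with a script, either from a cut of $X$ or from a partition recorded at the preceding level. One sweep applying these scripts and those of $X$ produces $Y$, within the same bounds.

By Lemma 4.3(3), the numbers $e$ add up to at most $2m$ over all rounds. If $\Delta\ge1$, then $w\ge k/(2up)$, so there are $O(up)$ rounds. The total time is
$$\tilde O(upSM+SHm)=\tilde O\!\left(\frac{N^2}{\varepsilon^2H}+\frac{NH}{\varepsilon}\right)=\tilde O\big((N/\varepsilon)^{3/2}\big).$$
If $\Delta=0$, then $k<upS$, and the exact computation meets the same bound. ∎

## 6. Conditional Lower Bounds

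The auxiliary notation of this section is independent of Sections 4 and 5. We use one vertex label, the edge labels 0 and 1, and the degrees $d_c=c/T$, where $T$ is a power of two. Vertex labels and edges have degree 1 unless stated otherwise.

### 6.1. Signals and Circuits

A *signal* is a pair $g=(u,v)$ of vertices. Put $\delta_c(g)=\min\{t\ge0:g\notin P_{c,t}\}$, where $\min\emptyset=\infty$. Thus $\delta_c(g)\le t$ iff $Z_t(g)\le d_c$.

**Lemma 6.1.** *Given signals $g,g'$ and a level $\tau$, each of the following signals can be built with $O(1)$ new vertices and edges. Only the last uses edges that are not crisp.*

| Signal | Value of $\delta_c$ |
|---|---|
| $\mathrm{src}_\tau$ | $0$ if $c\ge\tau$, and $\infty$ otherwise |
| $\mathrm{or}(g,g')$ | $1+\min\{\delta_c(g),\delta_c(g')\}$ |
| $\mathrm{and}(g,g')$ | $2+\max\{\delta_c(g),\delta_c(g')\}$ |
| $\mathrm{hold}_\tau(g)$ | $1+\delta_{\min\{c,\tau\}}(g)$ |

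*Proof.* All new edges leave new vertices, so existing signals are unaffected. For $\mathrm{src}_\tau$, take two vertices without outgoing edges, with label degrees $d_\tau$ and 1.

Let $g=(u,v)$ and $g'=(u',v')$. Write $\langle a,b\rangle$ for a new vertex with a 0-edge to $a$ and a 1-edge to $b$. Then
$$Z_{t+1}(\langle a,b\rangle,\langle a',b'\rangle)=\min\{Z_t(a,a'),Z_t(b,b')\}.$$
So we can take $\mathrm{or}(g,g')=(\langle u,u'\rangle,\langle v,v'\rangle)$.

For $\mathrm{and}(g,g')$, take a vertex with 0-edges to $\langle u,u'\rangle$ and $\langle v,v'\rangle$, and a vertex with 0-edges to $\langle u,v'\rangle$ and $\langle v,u'\rangle$. Under $Z_{t+1}$, each successor of either vertex is related to the two successors of the other in the degrees $Z_t(g)$ and $Z_t(g')$. The new pair therefore has value $\max\{Z_t(g),Z_t(g')\}$ under $Z_{t+2}$, and value 1 under $Z_1$.

For $\mathrm{hold}_\tau(g)$, take two vertices with 0-edges of degree $d_{\tau+1}$ to $u$ and to $v$, respectively. By (1), this pair lies in $P_{c,t+1}$ iff $g\in P_{\min\{c,\tau\},t}$. ∎

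The signal $\mathrm{or}(g,g)$ *delays* $g$ by one. A *clock with times* $t_0,\dots,t_{T-1}$ is a family of signals $\kappa_\tau$ such that $\delta_c(\kappa_\tau)$ equals $t_\tau$ for $c\ge\tau$ and $\infty$ for $c<\tau$. We use two kinds of clocks.

- Take one delay chain of length $\Lambda T$ starting from $\mathrm{src}_0$, and combine its member number $\Lambda(T-\tau)$ with $\mathrm{src}_\tau$ by $\mathrm{and}$. This gives the *standard clock with gap $\Lambda$*. It has crisp edges and times $t_\tau=2+\Lambda(T-\tau)$.
- For a signal $g$, the signals $\mathrm{hold}_\tau(\mathrm{and}(\mathrm{src}_\tau,g))$ form the *clock driven by $g$*. Its times are $t_\tau=\delta_\tau(g)+3$.

**Lemma 6.2.** *Let $\Gamma$ be a Boolean circuit of fan-in two with $r$ inputs, size $z\ge r$ and depth $D_0\ge1$. Given a clock and strings $b_0,\dots,b_{T-1}\in\{0,1\}^r$, we can build a signal $o$, using $O(Tr+zD_0)$ new vertices and crisp edges, such that for every level $c$:*

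- *if $\Gamma(b_c)=1$, then $\delta_c(o)\le D+t_c$;*
- *if $\Gamma(b_c)=0$, then $\delta_c(o)\ge D+\min_{\tau<c}t_\tau$.*

*Here $D=O(D_0+\log T)$ depends only on $\Gamma$ and $T$.*

*Proof.* Rewrite $\Gamma$ as a constant-free monotone circuit in its $2r$ literals. For each literal $\lambda$, build a complete binary or-tree with $T$ leaves. Leaf $\tau$ is $\kappa_\tau$ if $b_\tau$ satisfies $\lambda$, and a pair $(u,u)$ otherwise. The root $g_\lambda$ has
$$\delta_c(g_\lambda)=\log_2T+\min\{t_\tau:\tau\le c,\ b_\tau\text{ satisfies }\lambda\}.$$
Connect these roots by the gates of the monotone circuit, inserting delays so that every path from an input to the output $o$ has the same total delay $D_1=O(D_0)$. Then $\delta_c(o)\le t+D_1$ iff the monotone circuit accepts when exactly the literals with $\delta_c(g_\lambda)\le t$ are switched on.

For $t=\log_2T+t_c$, all literals true in $b_c$ are on. For $t<\log_2T+\min_{\tau<c}t_\tau$, no other literal is on. Both assertions follow by monotonicity, with $D=D_1+\log_2T$. ∎

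### 6.2. Exact Depth

**Theorem 6.3.** *Let $0<\eta<\alpha\le1$. Suppose that a possibly randomized algorithm computes the fuzzy partition of $Z_k$ in time $O(N^{1+\alpha-\eta})$ for graphs with crisp edges and $k\le N^\alpha$. Then (H1) fails.*

*Proof.* Take a circuit $\varphi$ with $\nu$ inputs and size $s$. Put $T=2^{\lfloor\alpha\nu/(1+\alpha)\rfloor}$ and $B=2^\nu/T$. Then $T\le B$ and $T=\Theta(B^\alpha)$. Write an assignment as $(\tau,y)$, where $\tau$ takes $T$ values and $y$ takes $B$ values. The circuit $\Gamma(\tau)=\bigvee_y\varphi(\tau,y)$ has size $O(Bs)$ and depth $O(s)$.

Apply Lemma 6.2 with the standard clock of gap 1, taking $b_\tau$ to be the binary representation of $\tau$. Attach one delay chain to $o$, and let $o_c$ be $o$ delayed by $c$. For $k=D+T+2$ we obtain
$$\Gamma(c)=1\iff\delta_c(o_c)\le k\iff Z_k(o_c)\le d_c.$$
So $T$ lowest-common-ancestor queries in the fuzzy partition decide whether $\varphi$ is satisfiable.

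After padding with isolated vertices, we have $k\le N^\alpha$ and $N=B\,s^{O(1)}$. The total time is $B^{1+\alpha-\eta}s^{O(1)}=2^{(1-\eta/(1+\alpha))\nu}s^{O(1)}$. ∎

### 6.3. Approximate Depth

The preceding reduction creates a gap of only one step. By Theorem 5.4, a large gap can be hard only if there are many edge degrees. We use those degrees to chain many circuit evaluations so that their gaps add up.

**Theorem 6.4.** *Let $0<\eta<\alpha\le1/2$, and let $\rho\ge1$ be an integer constant. Suppose that a deterministic algorithm computes the fuzzy partition of a $\rho$-approximation of $Z_k$ in time $O(N^{1+\alpha-\eta})$ whenever $k,l\le N^\alpha$. Then (H2) fails.*

*Proof.* Take a formula $\varphi$ over $\wedge$ and $\neg$ with $\nu$ variables and size $s$. Put
$$T=2^{\lfloor\alpha\nu/(1+\alpha)\rfloor},\qquad B=2^\nu/T^2,\qquad J=2\rho(s+3)T.$$
Then $T\le B$ and $T=\Theta((TB)^\alpha)$. Write an assignment as $(x,\tau,y)$, where $x$ and $\tau$ take $T$ values each and $y$ takes $B$ values.

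*Arithmetization.* This part follows [16]. Find a prime between $\max\{B,J\}+1$ and $2\max\{B,J\}$ by a sieve, and work modulo that prime. Replacing $a\wedge b$ by $ab$ and $\neg a$ by $1-a$ turns $\varphi$ into a polynomial $\hat\varphi$ of degree at most $s$.

Let $\psi$ be the tuple of polynomials of degree below $T$ that maps each of $0,\dots,T-1$ to its binary representation. Define
$$f_\tau(z)=\sum_y\hat\varphi(\psi(z),\tau,y).$$
Each $f_\tau$ has degree at most $sT$. Since the prime exceeds $B$, the formula is unsatisfiable iff all the $f_\tau$ vanish on $0,\dots,T-1$.

Guess polynomials $\tilde f_\tau$ of degree at most $sT$, and reject unless they all vanish on these points. It remains to decide deterministically whether $\tilde f_\tau=f_\tau$ for all $\tau$.

For $1\le j\le J$, let the string $b_{j,\tau}$ encode $(\psi(j),\tau,\tilde f_\tau(j))$. Interpolation and multipoint evaluation of univariate polynomials take a near-linear number of field operations [16, Theorems 2.1 and 2.2]. So all these strings, and the vanishing checks, can be computed in time $T^2s^{O(1)}$.

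Let $\Gamma$ be a circuit that accepts $(\xi,\tau,v)$ iff $v\ne\sum_y\hat\varphi(\xi,\tau,y)$. It can be built with size $B\,s^{O(1)}$ and depth $s^{O(1)}$. We have $\Gamma(b_{j,\tau})=1$ iff $\tilde f_\tau(j)\ne f_\tau(j)$.

*The graph.* Let $D$ be the number from Lemma 6.2 for $\Gamma$, and put
$$D'=D+4,\qquad\Lambda=2\rho D',\qquad k=J\Lambda/\rho.$$
Let $g_0$ be the root of a complete or-tree over the standard clock with gap $\Lambda$. Then $\delta_c(g_0)=\log_2T+2+\Lambda(T-c)$.

For $j=1,\dots,J$, apply Lemma 6.2 to the strings $b_{j,0},\dots,b_{j,T-1}$ and the clock driven by $g_{j-1}$, obtaining a signal $o_j$. Let $g_j$ be the $\mathrm{or}$ of $o_j$ and of $g_{j-1}$ delayed by $D+3+\Lambda$. Then
$$\delta_c(g_j)\le\delta_c(g_{j-1})+D'+\begin{cases}0&\text{if }\Gamma(b_{j,c})=1,\\ \Lambda&\text{otherwise.}\end{cases}\tag{5}$$

*Correct guesses.* Suppose that $\tilde f_\tau=f_\tau$ for all $\tau$. We claim that $\delta_c(g_j)=\delta_c(g_0)+j(D'+\Lambda)$ for all $c$ and $j$. If this holds for $j-1$, then consecutive times of the clock driven by $g_{j-1}$ decrease by exactly $\Lambda$. Since $\Gamma(b_{j,c})=0$, Lemma 6.2 gives
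$$\delta_c(o_j)\ge\delta_c(g_{j-1})+D+3+\Lambda,$$
which proves the claim for $j$. Thus $\delta_c(g_J)>J\Lambda$ for every $c$, and so $Z_{\rho k}(g_J)=1$.

*An incorrect guess.* Suppose that $\tilde f_c\ne f_c$ for some $c$. These polynomials agree on at most $sT$ of the points $1,\dots,J$. By (5),
$$\delta_c(g_J)\le\delta_c(g_0)+JD'+sT\Lambda\le(s+3)T\Lambda+JD'=k.$$
Hence $Z_k(g_J)\le d_c<1$.

A $\rho$-approximation of $Z_k$ therefore gives the pair $g_J$ the value 1 iff all guesses are correct. We accept in that case.

The graph has size $J(T+B)s^{O(1)}=TB\,s^{O(1)}$, with $l\le T+1$ and $k=T\,s^{O(1)}$. Padding ensures $k,l\le N^\alpha$ while keeping $N=TB\,s^{O(1)}$. The total time is $(TB)^{1+\alpha-\eta}s^{O(1)}=2^{(1-\eta/(1+\alpha))\nu}s^{O(1)}$. ∎

The proof reads a single value of the output, so the bound applies even to comparing two given vertices.

## 7. Conclusions

For a fixed signature and the Gödel semantics, we have lowered the cost of the depth-$k$ fuzzy bisimulation from $O(k(m+n)n)$ to $\tilde O(k(m+n))$ by computing its fuzzy partition. Under (H1), the factor $k$ is necessary, even when only the vertex labels are fuzzy.

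Allowing any fixed relative error in the depth reduces the time to $\tilde O(N\min\{k,l,\sqrt N\})$. This is near-linear when there are polylogarithmically many edge degrees, however many degrees the vertex labels use. Under (H2), no deterministic algorithm improves the bound by a polynomial factor. Whether randomization can beat the exponent $3/2$ remains open.
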